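# Asynchronous level bundle methods with stalled oracles: the price of not waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of $m$ Lipschitz convex functions, each known through its own first-order oracle, when at every moment up to $t$ oracles are stalled for arbitrary durations. Since some oracles may never answer, a method may leave out $t$ functions of its choice, and must solve the remaining problem to relative accuracy $\varepsilon$. We determine the dimension-free time complexity of this task up to a polynomial, for all small $\varepsilon$ and all $t$ up to a small constant fraction of $m$. For $\varepsilon\ge 1/(m\sqrt t)$ it is
$$\varepsilon^{-\Theta(1)}\exp\Big(\Theta\big((t/\varepsilon m)^{2/3}\big)\Big).$$
Thus, when a fixed small fraction of a large system is stalled, convex minimization takes time $\exp(\Theta(\varepsilon^{-2/3}))$. The upper bound is attained by a deterministic level bundle method with a stopping test. The lower bound holds in polynomial dimension, for randomized methods that know the stalls in advance. It persists if the functions may be reweighted, provided that all but $O(t)$ weights stay bounded away from zero.

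## 1. Introduction: context, related work and contributions

**1.1. Convex sums and asynchronous oracles.** We study the problem
$$\min_{x\in X}\ \frac1m\sum_{i=1}^m f^i(x).\tag{1}$$
The set $X\subset\mathbb R^n$ is compact and convex, contains $0$, and lies in the Euclidean unit ball. Each $f^i:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz. (For a radius $R$ and a Lipschitz constant $\Lambda$, replace $\varepsilon$ below by $\varepsilon/\Lambda R$.) A master has access to $f^i$ only through an oracle that returns a value and a subgradient. In Lagrangian decomposition, for example, $x$ is a vector of prices and oracle $i$ solves the subproblem of unit $i$.

Iutzeler, Malick and de Oliveira [7] designed level bundle methods in which the master keeps working while slow oracles are busy. Their methods converge for arbitrary finite delays. However, every oracle must keep answering, and a single silent oracle can prevent the gap from closing. The motivations given in [7] include resilience, which leads to our question: *how fast can a method be if it never depends on the $t$ slowest oracles?*

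**1.2. Distributed setting with stalls.** Time is divided into rounds. At the start of a round, the master may give a point of $X$ to each idle oracle. During the round, at most $t$ oracles are *stalled* and keep their pending points. Every other busy oracle answers at the end of the round. The sequence of stalled sets, called the *schedule*, is arbitrary.

Since $t$ oracles may be stalled forever, no accuracy better than order $t/m$ can be guaranteed for (1). We therefore ask the master to solve the problem of a large set of participants, which it may choose. For $w\in\mathbb R^m_+$ write $f_w=\frac1m\sum_iw_if^i$, and write $f_S$ when $w$ is the indicator of a set $S$. A point $x\in X$ is a *quorum $\varepsilon$-solution* if
$$f_S(x)\le\min_Xf_S+\varepsilon\quad\text{for some }S\text{ with }|S|\ge m-t .$$
Let $\mathrm{Time}(m,t,\varepsilon)$ be the least number of rounds within which some deterministic method returns such a point, for every dimension, problem and schedule.

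Two cases are easy. If stalls are short, the master waits. If they are permanent, it restarts at most $t$ times. The difficulty comes from stalls of many different lengths.

**1.3. Earlier work.** Computing a function of at least $m-t$ inputs is the usual specification in asynchronous computing with faults [2]. In optimization, Su and Vaidya [11] tolerate faulty agents by minimizing a convex combination in which many weights are bounded from below. Their functions have one real variable.

Existing time and depth bounds for distributed convex optimization, such as [13, 16], fix the objective. When each worker holds its own function, the slowest worker is then a bottleneck [13]. These bounds do not apply when slow workers may be left out. The usual remedies are to ignore the late answers in each iteration [4], to replicate the data [12], or to assume that the functions are redundant [10]. In our setting, the first remedy only guarantees an accuracy of order $t/m$, and the other two are unavailable. We know of no previous complexity result for quorum solutions below that accuracy in general dimension.

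**1.4. Contributions, organization.** Throughout the paper, $1\le t\le m/2$ and $0<\varepsilon\le1$. We set
$$\xi=(\varepsilon^2m^2t)^{-1/3},\qquad H=t\,\ln\big(1+\min\{\xi,\ m/t\}\big).\tag{2}$$

**Theorem 1** (Complexity with stalled oracles). *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $m\ge2880\,t$ and $\varepsilon\le\varepsilon_0$,*
$$c\Big(H+\ln\frac1\varepsilon\Big)\ \le\ \ln\mathrm{Time}(m,t,\varepsilon)\ \le\ C\Big(H+\ln\frac1\varepsilon\Big).$$

Up to constant factors, $H$ takes the following values.

| Accuracy | Order of $H$ |
|---|---|
| $\varepsilon\ge 1/(m\sqrt t)$ | $(t/\varepsilon m)^{2/3}$ |
| $t/m^{5/2}\le\varepsilon\le1/(m\sqrt t)$ | $t\ln\big(2/(\varepsilon m\sqrt t)\big)$ |
| $\varepsilon\le t/m^{5/2}$ | $t\ln(m/t)$ |

In the first regime, the time is polynomial in $1/\varepsilon$ exactly when $t/m=O(\varepsilon\ln^{3/2}(1/\varepsilon))$. So polynomial time improves on the accuracy $t/m$ by a logarithmic factor and no more. The hard problems have polynomial dimension, so no method is polynomial in $m$, $n$ and $1/\varepsilon$ together. These are worst-case statements about black-box oracles, and the hard schedule necessarily contains very long stalls.

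The exponent $2/3$ can be explained as follows. Split the $t$ stalls into $h$ groups acting at $h$ different time scales, which fills $2^h$ rounds. Whatever the master leaves out, it still faces a chain of about $h$ obstacles. Each has strength $t/(mh)$, and the unit ball allows an amplitude $h^{-1/2}$ for each. The resulting error is $(t/m)h^{-3/2}$.

Section 2 recalls the level iteration that we take from [7]. Section 3 presents the method and proves the upper bound. Section 4 proves the lower bound. Section 5 completes the proof of Theorem 1 and treats crashes and smooth functions. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Level iteration with outdated cuts: recalls

We use the projection step of level methods [8, 9], with the disaggregated model and the Lipschitz upper bounds of [7, Section 3], which build on [14]. We keep the stability center at $0$ and the level at distance $\varepsilon/2$ below the upper bound.

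Fix a set $S$ of oracles and a first index $\tau$. Start from $x_\tau=0$ and $f^{\rm up}_\tau=f_S(0)$. At iteration $k\ge\tau$, oracle $i\in S$ has answered at the points $x_l$, $l\in J^i_k$. The sets $J^i_k\subset\{\tau,\dots,k\}$ contain $\tau$ and grow with $k$. Put $a_k(i)=\max J_k^i$, and define
$$\check f_k(x)=\frac1m\sum_{i\in S}\max_{l\in J^i_k}\big\{f^i(x_l)+\langle g^i_l,x-x_l\rangle\big\},\qquad 
\mathbb X_k=\{x\in X:\check f_k(x)\le f^{\rm up}_k-\varepsilon/2\}.\tag{3}$$
If $\mathbb X_k\neq\emptyset$, set
$$x_{k+1}=\arg\min_{x\in\mathbb X_k}\|x\|,\qquad 
f^{\rm up}_{k+1}=\min\Big\{f^{\rm up}_k,\ \frac1m\sum_{i\in S}\big(f^i(x_{a_k(i)})+\|x_{k+1}-x_{a_k(i)}\|\big)\Big\}.\tag{4}$$
Let $x_{\rm best}$ be the last iterate that lowered the upper bound, or $0$ if there is none.

**Lemma 1** (Progress of the level iteration).

(i) *If $\mathbb X_k=\emptyset$, then $f_S(x_{\rm best})\le\min_Xf_S+\varepsilon/2$.*

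(ii) *If $\mathbb X_\tau,\dots,\mathbb X_K$ are nonempty, there are numbers $\nu_\tau,\dots,\nu_K\ge0$ with sum at most $1$ such that, for $\tau\le k\le K$,*
$$\sqrt{\nu_k}+\frac1m\sum_{i\in S:\ a_k(i)<k}\Big(\sum_{l=a_k(i)}^k\nu_l\Big)^{1/2}\ \ge\ \frac{\varepsilon}{10}.\tag{5}$$

*Proof.* The Lipschitz property gives $f_S(x_{\rm best})\le f_k^{\rm up}$. Since $\check f_k\le f_S$, (i) follows.

For (ii), the last cut of each oracle and the inclusion $x_{k+1}\in\mathbb X_k$ give, as in [7, Lemma 2],
$$\frac\varepsilon2\le f^{\rm up}_k-f^{\rm up}_{k+1}+\frac2m\sum_{i\in S}\|x_{k+1}-x_{a_k(i)}\|.\tag{6}$$
The level sets are nested, so the projection inequality gives $\|x_{k+1}-x_a\|^2\le\|x_{k+1}\|^2-\|x_a\|^2$ for $\tau\le a\le k$. Define
$$\nu_k=\tfrac12\big(\|x_{k+1}\|^2-\|x_k\|^2+f^{\rm up}_k-f^{\rm up}_{k+1}\big)\ge0 .$$
These numbers sum to at most $1$, because $\|x_{K+1}\|\le1$ and $f^{\rm up}_{K+1}\ge f_S(0)-1$. Moreover $f^{\rm up}_k-f^{\rm up}_{k+1}\le2\sqrt{\nu_k}$ and $\|x_{k+1}-x_a\|^2\le2\sum_{l=a}^k\nu_l$. Substituting in (6) and using $2+2\sqrt2<5$ gives (5). □

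## 3. Asynchronous level bundle method by quorums

**3.1. One copy of the iteration for each quorum.** The method works in phases. A phase ends as soon as all but $q$ oracles have completed it, where $q$ is slightly larger than $t$. The master then opens a new copy of the level iteration, devoted to the oracles that have just answered. Older copies are never abandoned, and they use outdated cuts for their missing members. We write $x_k^\tau$ for the iterates of the copy opened in phase $\tau$.

---

**Algorithm 1** Asynchronous level bundle method by quorums

Set $q=t+\lfloor\varepsilon m/4\rfloor$. For $k=1,2,\dots$:

▷ *Step 1: collect answers from a quorum.* Set $x_k^k=0$. Send $x_k^1,\dots,x_k^k$ to every oracle, one point each time it is idle. End the phase when $m-q$ oracles have answered at all these points. Let $D_k$ be the set of the $q$ others.

▷ *Step 2: open a copy.* Initialize copy $k$ with $S=\{1,\dots,m\}\setminus D_k$.

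▷ *Step 3: test optimality.* For each copy $\tau\le k$, form (3) with $J_k^i=\{l\in[\tau,k]:i\notin D_l\}$. If the level set of some copy is empty, return its $x_{\rm best}$, and its set $S$ enlarged arbitrarily to size $m-t$.

▷ *Step 4: compute the next iterates.* Apply (4) to every copy $\tau\le k$.

---

The method needs $t$, $\varepsilon$ and the Lipschitz bound. It uses no clock and never interrupts a call.

**3.2. Complexity analysis.** Inequality (5) says that a copy can keep running only by spending its budget $\nu$ during the stalls of its members. A schedule can make this cheap for one copy. We show that it cannot do so for all copies for long. The proof averages over all time scales, using the kernel estimate behind Hilbert's inequality [6, Chapter IX].

**Lemma 2** (Number of phases). *If Algorithm 1 completes $K$ phases without stopping, then $\ln K\le C(H+\ln(2/\varepsilon))$.*

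*Proof.* Let $\nu^\tau$ be given by Lemma 1 for copy $\tau$. The index $a_k(i)$ is the last phase up to $k$ that oracle $i$ completed, so it does not depend on $\tau$. The sum in (5) runs over $i\in D_k\setminus D_\tau$, and $\tau\le a_k(i)<k$ for these oracles.

*Part (i): counting quorums.* If $D_k=D_\tau$, then (5) gives $\nu_k^\tau\ge\varepsilon^2/100$. Taking for $\tau$ the first occurrence of a set, we see that this set occurs at most $100/\varepsilon^2$ times. Hence
$$K\le100\,\varepsilon^{-2}\binom mq.\tag{7}$$

*Part (ii): averaging over pairs.* Give each pair $1\le\tau\le k\le K$ the weight $1/(k-\tau+2)$, and write the total weight as $KL$. Then
$$L=\frac1K\sum_{j=2}^{K+1}\frac{K+2-j}{j}\ \ge\ \ln K-2 .$$
We may assume $L\ge5\ln(1+400/\varepsilon^2)$, since otherwise the lemma holds. Draw a pair $(\tau,k)$ with probability proportional to its weight. Define $\theta>0$ by $\ln(1+1/\theta)=L/(5q)$, and put
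$$\rho(l)=\frac{k-l+1}{l-\tau+1},\qquad V=\sum_{l=\tau}^k\nu_l^\tau\rho(l)^{-1/2},\qquad Y=\frac1m\sum_{\substack{i\in D_k\setminus D_\tau\\ \rho(a_k(i))\le\theta}}\rho(a_k(i))^{1/4}.$$
If $\alpha$ and $\beta$ denote the numerator and denominator of $\rho(l)$, the weight of the pair is $1/(\alpha+\beta)$. For $\alpha\ge1$ and $0<s<1$, comparison with integrals gives the following bounds on sums over positive integers $\beta$:
$$\sum_{\beta}\frac{(\alpha/\beta)^s}{\alpha+\beta}\le\frac{\pi}{\sin\pi s},\qquad 
\sum_{\beta\ge\alpha/\theta}\frac{(\alpha/\beta)^{1/4}}{\alpha+\beta}\le5\theta^{1/4},\qquad 
\sum_{\beta<\alpha/\theta}\frac1{\alpha+\beta}\le\ln\Big(1+\frac1\theta\Big).\tag{8}$$
We make four estimates.

1. For each $\tau$, fewer than $400/\varepsilon^2$ indices $k$ have $\nu_k^\tau>\varepsilon^2/400$. Their total weight is at most $\ln(1+400/\varepsilon^2)$. So this event has probability at most $1/5$.
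2. Fix $k$ and $i\in D_k$, and sum over $\tau$ using the third bound in (8). The probability that some $i\in D_k\setminus D_\tau$ has $\rho(a_k(i))>\theta$ is at most $q\ln(1+1/\theta)/L=1/5$.
3. The same summation with the first two bounds gives $\mathbb EY\le5q\min\{1,\theta\}^{1/4}/(mL)$.
4. Fix $\tau$ and $l$, and sum over $k$. The first bound, with $s=1/2$ and the roles of $\alpha,\beta$ exchanged, gives $\mathbb EV\le\pi/L$.

By Markov's inequality, some pair avoids the events in 1 and 2 and satisfies
$$Y\le\frac{25q\min\{1,\theta\}^{1/4}}{mL},\qquad V\le\frac{16}L .$$
Since $\rho$ is decreasing, $\sum_{l=a}^k\nu_l^\tau\le\rho(a)^{1/2}V$. For this pair, (5) therefore gives $\varepsilon/20\le Y\sqrt V$. With $\xi_q=(\varepsilon^2m^2q)^{-1/3}$, we obtain
$$(L/q)^{3/2}\le2000\,\xi_q^{3/2}\min\{1,\theta\}^{1/4}.$$
This shows that $L/q\le160\,\xi_q$. If $L\ge q$, it also shows that $1/\theta\le2000^4\xi_q^6$, that is, $L/q\le5\ln(1+2000^4\xi_q^6)$. Using the first conclusion when $\xi_q\le1$ and the second when $\xi_q>1$, we get
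$$L\le Cq\ln(1+\xi_q).\tag{9}$$

*Part (iii): conclusion.* If $q=t$, the lemma follows from (7), (9) and $\binom mt\le(1+m/t)^{2t}$. If $q>t$, then $\varepsilon m\ge4$, so $\xi\le1$ and $H\ge t\xi\ln2$. In that case (9) suffices, because
$$q\xi_q=(q/\varepsilon m)^{2/3}\le(t/\varepsilon m)^{2/3}+1=t\xi+1.\qquad\square$$

**Theorem 2** (Upper bound). *For every schedule with at most $t\le m/2$ stalled oracles per round, Algorithm 1 returns a quorum $\varepsilon$-solution, together with its set $S$, within $(2/\varepsilon)^Ce^{CH}$ rounds.*

*Proof.* By Lemma 1(i), the returned point has error at most $\varepsilon/2$ for the set of its copy. Step 3 adds at most $\varepsilon m/4$ functions, each of which varies by at most $2$ on $X$. This adds at most $\varepsilon/2$ to the error.

To complete phase $k$, an oracle needs at most $k+1$ rounds without stall, including one for a pending old call. Suppose that the phase is not over after $\ell$ rounds. Then $q+1$ oracles have each been stalled in at least $\ell-k$ of them, so $(q+1)(\ell-k)\le t\ell$. Since $q+1-t>\varepsilon m/4$, we get $\ell\le k(1+4t/\varepsilon m)\le3k/\varepsilon$. Phase $k$ thus lasts at most $4k/\varepsilon$ rounds, and $K+1$ phases last at most $4(K+1)^2/\varepsilon$ rounds. Lemma 2 concludes. □

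## 4. Lower bound by nested stalls

We prove the lower bound for an easier task and for more powerful methods. For $\lambda\ge1$, let
$$\mathcal W_\lambda=\Big\{w\in\mathbb R_+^m:\ \sum_iw_i\le m,\ \ \#\{i:w_i<1/\lambda\}\le\lambda t\Big\}.$$
This set contains the indicator of every $S$ with $|S|\ge m-\lambda t$. The method may be randomized and knows the schedule. In each round it may query every oracle that is not stalled at $P$ points of $X$, chosen at the start of the round. Oracles return the subgradient of least norm.

**Theorem 3** (Lower bound). *For every $\lambda\ge1$ there is $c_\lambda>0$ with the following property. Let $m\ge2880\lambda t$ and $P\ge1$. There are a dimension $n\le C\min\{m,1/\varepsilon\}^6\ln(2mP)$, a set $X$ and a schedule such that, for every method returning a point $\bar x\in X$ within $\frac12e^{c_\lambda H}-1$ rounds, there are polyhedral $1$-Lipschitz convex functions $f^i$ for which, with probability at least $9/10$,*
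$$f_w(\bar x)>\min_Xf_w+\varepsilon\qquad\text{for all }w\in\mathcal W_\lambda .$$

The construction depends on integers $b\ge2$ and $1\le g\le t$, chosen at the end, such that
$$m\ge720\lambda b^2t,\qquad g\xi\ge1200\lambda^3b^{1/3}.\tag{10}$$
Set
$$M=\lfloor m/g\rfloor,\quad h=\lfloor t/g\rfloor,\quad d=\lceil2\lambda t/g\rceil,\quad N=4bd,\quad\eta=\frac1{32N},\quad T=b^h .$$
Then $2\lambda\le d\le3\lambda t/g$ and $M\ge m/(2g)\ge120b^2d$. In particular $M\ge960\lambda$ and $16\lambda\le N\le M-d$.

We form $M$ groups of $g$ oracles. All oracles of a group hold the same function and stall together. The remaining oracles hold the zero function and never stall.

**4.1. The schedule.** For integers $p<p'$, we write $(p,p']$ for the rounds $p+1,\dots,p'$. The next lemma says that, whichever groups are left out, a few of the others suffice to block the whole horizon, except for a few single rounds.

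**Lemma 3** (Blocking schedule). *There is a schedule on $(0,T]$ that stalls at most $h$ groups per round and has the following property. To each set $A$ of at most $d$ groups one can associate a partition $\Pi(A)$ of $(0,T]$ into intervals, with set of endpoints $\Theta(A)$, and a group owning each interval, such that:*

(i) *$|\Theta(A)|\le N$, and $\Theta(A)\subset\Theta(A')$ whenever $A\subset A'$;*

(ii) *the owners are outside $A$, and each owns at most four intervals;*

(iii) *the owner of an interval with more than one round is stalled throughout that interval.*

*Proof.* Consider the complete $b$-ary tree of depth $h$ whose leaves are the rounds, in order. Identify each node with the interval of rounds below it. Label the internal nodes with groups, and stall in each round the labels of its $h$ ancestors.

A *rooted subtree* is a set of internal nodes closed under taking ancestors. We choose the labels so that
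$$\text{every rooted subtree with }4d\text{ nodes carries more than }2d\text{ distinct labels.}\tag{11}$$
Independent uniform labels achieve this with positive probability. Indeed, there are at most $\binom{4bd}{4d}\le(eb)^{4d}$ such subtrees. If one of them violates (11), at least $2d$ of its nodes repeat an earlier label, which has probability at most $2^{4d}(4d/M)^{2d}$. The union bound is $(16e^2b^2d/M)^{2d}<1$.

For a set $B$ of labels, let $\mathcal S(B)$ be the largest rooted subtree with all labels in $B$. Its *frontier* consists of the nodes outside $\mathcal S(B)$ whose strict ancestors all lie in $\mathcal S(B)$. The frontier partitions $(0,T]$ into $1+(b-1)|\mathcal S(B)|$ intervals, and its internal nodes have labels outside $B$. Call $B$ *closed* if no label occurs on more than three frontier nodes.

The set of all labels is closed. The intersection of two closed sets $B_1,B_2$ is also closed: if $j\notin B_1$, say, every frontier node of $B_1\cap B_2$ labelled $j$ is a frontier node of $B_1$. So each $A$ has a smallest closed superset $\bar A$, and $\bar A$ increases with $A$.

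We claim that $|\mathcal S(\bar A)|<4d$ when $|A|\le d$. Start from $B=A$ and list the nodes of $\mathcal S(A)$, parents first. While $B$ is not closed, add to it a label that occurs on at least four frontier nodes. Append four such nodes to the list, and then the other new nodes of $\mathcal S(B)$, parents first. Every initial segment of the list is a rooted subtree. Its first $4d$ nodes would carry at most $|A|+d\le2d$ labels, contradicting (11). So the list has fewer than $4d$ nodes. The final $B$ is closed and contains $\bar A$, which proves the claim.

Let $\Pi(A)$ be the frontier of $\bar A$. Then (i) holds. Let each internal frontier node be owned by its label, and give the frontier leaves distinct owners outside $A$. This is possible since $M-d\ge N$, and it gives (ii) and (iii). □

**4.2. The functions.** For a fixed $A$, we can build a hard problem by giving the owner of each interval of $\Pi(A)$ one link of a chain. Chains shared between oracles appear in [1], and we use the version with random directions and a dead zone of Woodworth and Srebro [15].

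The new difficulty is that the same functions must work for all weights. We add a variable $z$ whose optimal value records which groups have small weight, and which selects the chain. The directions of the chain vary continuously with $z$. They become orthogonal, up to a small error, when a single group changes from present to absent.

Let $\mathcal Z=\{0,\frac1M,\frac2M,\dots,2\}^M$. For $\zeta\in\mathcal Z$, put $\vartheta_j=\frac\pi2\min\{\zeta_j,1\}$ and
$$A(\zeta)=\{j:\zeta_j\ge1\},\qquad\varphi(\zeta)=\bigotimes_{j=1}^M(\cos\vartheta_j,\sin\vartheta_j)\in\mathbb R^{2^M}.$$
These unit vectors have inner products $\chi(\zeta,\zeta')=\prod_j\cos(\vartheta_j-\vartheta_j')\in[0,1]$. Hence
$$1-\chi(\zeta,\zeta')\le2\|\zeta-\zeta'\|^2,\qquad\chi(\zeta,\zeta')=0\ \text{ if }\zeta'_j=0\text{ for some }j\in A(\zeta).\tag{12}$$

Let $G_0,\dots,G_T$ be independent $n_0\times2^M$ matrices with independent $\mathcal N(0,1/n_0)$ entries. Put $v_p^\zeta=G_p\varphi(\zeta)$ and $U_p^\zeta(u)=\langle v_p^\zeta,u\rangle$. We will take $n_0$ large enough that, with high probability,
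$$\big|\langle v_p^\zeta,v_{p'}^{\zeta'}\rangle-\mathbf 1_{p=p'}\,\chi(\zeta,\zeta')\big|\le\frac{\eta}{2N}\qquad\text{for all }p,p',\zeta,\zeta'.\tag{13}$$
If $|A(\zeta)|\le d$, define
$$R_j^\zeta(u)=\max\Big(\{0\}\cup\big\{U_p^\zeta(u)-U_{p'}^\zeta(u)-\eta:\ (p,p']\in\Pi(A(\zeta))\text{ owned by }j\big\}\Big).$$
Otherwise set $R_j^\zeta=0$. For $(z,u)\in\mathbb R^M\times\mathbb R^{n_0}$, let
$$E_j(z,u)=\max_{\zeta\in\mathcal Z}\Big\{-\frac{\|z-\zeta\|^2}M+\frac{(1-U_0^\zeta(u))_+}{2M}+R_j^\zeta(u)\Big\},$$
$$F_j(z,u)=\frac{\|z\|^2-4\sum_lz_l}M+16\lambda z_j+E_j(z,u).$$
The quadratic terms cancel, so $F_j$ is a maximum of finitely many affine functions. Under (13), their gradients have norm at most $16\lambda+4/\sqrt M$ in $z$ and at most $3$ in $u$. Thus $F_j$ is $17\lambda$-Lipschitz.

We work on the set
$$\tilde X=\{(z,u):z\in[0,2]^M,\ \|z\|^2+\|u\|^2\le4N\}.$$
The normalized problem is given by
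$$X=\frac{\tilde X}{2\sqrt N},\qquad f^i(x)=\frac{F_j(2\sqrt N\,x)}{34\lambda\sqrt N}\quad\text{for }i\text{ in group }j.\tag{14}$$

**4.3. Analysis.** We first show that every admissible weighting needs the last matrix $G_T$, and then that this matrix cannot be discovered early.

**Lemma 4** (Gap for all weights). *Assume (13). Let $(\bar z,\bar u)\in\tilde X$ satisfy $U_T^\zeta(\bar u)\le\eta$ for all $\zeta\in\mathcal Z$. Then the corresponding point $\bar x\in X$ satisfies, for every $w\in\mathcal W_\lambda$,*
$$f_w(\bar x)-\min_Xf_w\ \ge\ \frac{g}{10880\,\lambda^3m\sqrt N}\ >\ \varepsilon .\tag{15}$$

*Proof.* Let $\omega_j$ be the mean of $w$ on group $j$, and let $W=\frac1M\sum_j\omega_j$. If $\omega_j<1/(2\lambda)$, more than half of the weights in group $j$ are below $1/\lambda$. So there are at most $d$ such groups. It follows that $1/(4\lambda)\le W\le m/(Mg)\le2$.

Put $y_j=2-8\lambda\omega_j/W$. Completing the square gives
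$$\Phi(z,u):=\sum_j\omega_jF_j(z,u)=W\|z-y\|^2-W\|y\|^2+\sum_j\omega_jE_j(z,u).$$
Let $z^*=y_+\in[0,2]^M$, let $A$ be its support, and let $\Phi_0=W\|z^*-y\|^2-W\|y\|^2$. If $j\in A$, then $\omega_j<W/(4\lambda)\le1/(2\lambda)$. Hence $|A|\le d$.

*Part (i): a good point.* Round $z^*$ down to $\zeta^*\in\mathcal Z$, and let $u^*=\sum_{p\in\Theta(A)}v_p^{\zeta^*}$. By (13),
$$\big|U_p^\zeta(u^*)-\mathbf 1_{p\in\Theta(A)}\,\chi(\zeta,\zeta^*)\big|\le\eta/2\qquad\text{for all }p,\zeta.\tag{16}$$
In particular $\|u^*\|^2\le2N$. Since $\|\zeta^*\|^2\le4d\le N$, we have $(\zeta^*,u^*)\in\tilde X$.

We check that $R_j^\zeta(u^*)=0$ for all $j$ and $\zeta$. If $A(\zeta)\subset A$, both endpoints of every interval of $\Pi(A(\zeta))$ lie in $\Theta(A)$, by Lemma 3(i). If $A(\zeta)\not\subset A$, then $\chi(\zeta,\zeta^*)=0$, by (12). In both cases (16) gives $U_p^\zeta(u^*)-U_{p'}^\zeta(u^*)\le\eta$ for these intervals.

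Since $0\in\Theta(A)$, (12) and (16) also give $(1-U_0^\zeta(u^*))_+\le2\|\zeta-\zeta^*\|^2+\eta/2$. Thus $E_j(\zeta^*,u^*)\le\eta/(4M)$. Finally, $\|\zeta^*-y\|^2=\|z^*-y\|^2+\|\zeta^*-z^*\|^2$, and the last term is at most $1/M$. Therefore
$$\min_{\tilde X}\Phi\le\Phi_0+W\Big(\frac1M+\frac\eta4\Big).\tag{17}$$

*Part (ii): the given point.* Round $\bar z$ down to $\zeta\in\mathcal Z$, and use this $\zeta$ in every $E_j$. Since $z^*$ is the projection of $y$ on the nonnegative orthant,
$$\Phi(\bar z,\bar u)\ge\Phi_0-\frac WM+\Gamma,\qquad\Gamma:=W\|\bar z-z^*\|^2+\frac W2(1-U_0^\zeta(\bar u))_++\sum_j\omega_jR_j^\zeta(\bar u).\tag{18}$$
We claim that $\Gamma\ge31W/(2048\lambda)$. This is clear if $\|\bar z-z^*\|\ge1/2$. Otherwise $A(\zeta)=\{j:\bar z_j\ge1\}\subset A$, so $\Pi(A(\zeta))$ is defined. Every $j\notin A(\zeta)$ then has $y_j<3/2$, that is, $\omega_j>W/(16\lambda)$. Telescoping along the at most $N-1$ intervals of this partition and using Lemma 3(ii), we find
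$$1\le(1-U_0^\zeta(\bar u))_++4\sum_{j\notin A(\zeta)}R_j^\zeta(\bar u)+N\eta .$$
Hence $\Gamma\ge W(1-N\eta)/(64\lambda)$, which is the claim.

By (17) and (18),$$\Phi(\bar z,\bar u)-\min_{\tilde X}\Phi\ge\frac W\lambda\Big(\frac{31}{2048}-\frac1{480}-\frac1{2048}\Big)\ge\frac{W}{80\lambda}\ge\frac1{320\lambda^2}.$$
Under (14), $f_w$ corresponds to $g\Phi/(34\lambda m\sqrt N)$. This gives the first inequality in (15). Since $N\le12\lambda bt/g$, the middle term of (15) is at least $\varepsilon(g\xi)^{3/2}/(37700\lambda^{7/2}\sqrt b)$, which exceeds $\varepsilon$ by (10). □

**Lemma 5** (At most one matrix per round). *Let $n_0=\lceil CM^6\ln(2mP)\rceil$ with $C$ large enough. For every method that stops within $T-1$ rounds, with probability at least $9/10$ over the matrices and the method's coins, (13) holds and the output satisfies $U_T^\zeta(\bar u)\le\eta$ for all $\zeta$.*

*Proof.* Let $F_j^{(r)}$ be obtained from $F_j$ by deleting, in every $R_j^\zeta$, the intervals $(p,p']$ with $p\ge r$. Suppose that group $j$ is not stalled in round $r$. By Lemma 3(iii), it owns no interval with $p<r<p'$. So $F_j^{(r)}$ depends only on $G_0,\dots,G_r$.

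Consider the auxiliary run in which the queries of round $r$ are answered with $F_j^{(r)}$. (On answers that fit no admissible problem, extend the method arbitrarily.) In this run, the queries of round $r$ depend only on $G_0,\dots,G_{r-1}$ and the coins. We regard the output as a query of round $T$.

If $(z,u)$ is a query of round $r$ and $p\ge r$, then $U_p^\zeta(u)$ is conditionally a centered Gaussian with variance at most $4N/n_0$. Thus
$$\mathbb P\big(|U_p^\zeta(u)|>\eta/4\big)\le2\exp\big(-n_0\eta^2/(128N)\big).\tag{19}$$
Next, a Gaussian matrix normalized as above preserves the inner product of two fixed unit vectors within $\kappa\le1/2$, except with probability at most $4e^{-n_0\kappa^2/8}$. This is the chi-square tail bound applied to their sum and difference. Apply it to the matrix $[G_0\ \cdots\ G_T]$ with $\kappa=\eta/(2N)$, to control each inequality in (13).

There are at most $mPT$ queries, and $T\le M^M$ and $|\mathcal Z|=(2M+1)^M$. The logarithm of the number of events in (13) and (19) is therefore $O(M\ln M+\ln(mP))$. Each has probability at most $4\exp(-n_0/(2^{17}M^4))$. With probability at least $9/10$, none of them occurs.

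In that case $\|v_p^\zeta\|\le2$. So all the terms deleted for round $r$ are nonpositive on the ball of radius $\eta/8$ around each query of that round. On this ball, $F_j$ and $F_j^{(r)}$ coincide, and they give the same answer. By induction, the auxiliary run is the true run. The bound on the output is the case $r=p=T$ of (19). □

*Proof of Theorem 3.* Suppose that (10) holds. The schedule of Lemma 3 stalls at most $hg\le t$ oracles per round, and we stall none after round $T$. Consider a method that stops within $T-1$ rounds. By Lemma 5, some realization of the matrices satisfies (13) and makes the output satisfy the hypothesis of Lemma 4 with probability at least $9/10$. Moreover (15) gives $\varepsilon<g/m\le1/M$, so the dimension $n=M+n_0$ has the stated size.

It remains to choose $b$ and $g$ with $T\ge\frac12e^{c_\lambda H}$. Let $\xi_0=1200\lambda^32^{1/3}$.

If $\xi\le\xi_0$, take $b=2$ and $g=\lceil\xi_0/\xi\rceil\le2\xi_0/\xi$. Then $H\le t\xi\le2\xi_0t/g$, so $e^{c_\lambda H}\le2^{t/g}$ for $c_\lambda\le\ln2/(2\xi_0)$. If $g>t$, the number of rounds allowed in the theorem is negative and there is nothing to prove. Otherwise (10) holds and $T\ge2^{t/g}/2$.

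If $\xi>\xi_0$, take $g=1$ and the largest integer $b$ satisfying (10). Then $b\ge2$, and maximality gives $\min\{\xi,m/t\}\le1200\lambda^3(b+1)^2$. Hence $c_\lambda H\le t\ln b=\ln T$ for $c_\lambda$ small enough. □

## 5. Consequences: tight order, crashes and smooth functions

**5.1. Proof of Theorem 1.** The upper bound is Theorem 2. Theorem 3 with $\lambda=P=1$ gives
$$\mathrm{Time}(m,t,\varepsilon)\ge\tfrac12e^{c_1H}-1 .$$
We also use the classical parallel lower bound (see [3] and the references there). For any fixed number of queries per round, in sufficiently high dimension, minimizing one $1$-Lipschitz convex function on the unit ball to accuracy $2\varepsilon$ takes $\Omega(\varepsilon^{-2})$ rounds. Giving that function to all oracles yields $\mathrm{Time}(m,t,\varepsilon)=\Omega(\varepsilon^{-2})$. For small $\varepsilon$, these two bounds together prove the theorem. □

For example, take $t=\lfloor m/2880\rfloor$ and $\varepsilon=m^{-3/2}$. Theorem 3 then requires $2^{\Omega(m)}$ rounds in dimension $O(m^6\ln m)$. Without stalls, the subgradient method needs $O(m^3)$ rounds.

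**5.2. Asynchronous systems with crashes.** In the classical asynchronous model [5], delays are finite but arbitrary, and up to $t$ oracles may crash without notice. The master has no clock: it acts only at the start and when an answer arrives. A natural cost in this model is the number of oracle calls.

**Corollary 1** (Cost of tolerating crashes). *In this model, Algorithm 1 always returns a quorum $\varepsilon$-solution after at most $m(2/\varepsilon)^Ce^{CH}$ calls. If $m\ge2880\,t$, every deterministic method that always returns a quorum $\varepsilon$-solution makes at least $\frac12e^{c_1H}-1$ calls on some problem, in an execution with no crash.*

*Proof.* Every phase of Algorithm 1 ends, since at least $m-t\ge m-q$ oracles keep answering. Lemma 2 makes no assumption on timing, and phase $k$ issues at most $mk$ calls.

For the lower bound, run the method under the schedule of Theorem 3, in which all stalls are finite. Before the method stops, some call is answered in every round. Otherwise all its pending calls would be to at most $t$ stalled oracles, and it would never stop if those oracles crashed. So the number of rounds is at most the number of calls, and Theorem 3 applies. □

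**5.3. Smooth and strongly convex functions.** The lower bound does not depend on nonsmoothness.

**Corollary 2** (Smooth instances). *With $\varepsilon/2$ in place of $\varepsilon$ in its conclusion, Theorem 3 also holds for functions that are $2$-Lipschitz on $X$, smooth and strongly convex, with condition number $O(\varepsilon^{-3})$.*

*Proof.* Let $\sigma=\varepsilon^2/1000$, and replace each $f^i$ by
$$x\mapsto\min_{x'}\Big\{f^i(x')+\frac{\|x'-x\|^2}{2\sigma}\Big\}+\frac\varepsilon4\|x\|^2 .$$
This function is $(\varepsilon/2)$-strongly convex and has a $(1/\sigma+\varepsilon/2)$-Lipschitz gradient. The inner minimizer lies within distance $\sigma$ of $x$.

After the scaling (14), the true and truncated functions of Lemma 5 agree within distance $N^{-3/2}/512$ of each query. This exceeds $\sigma$, because $N\le1/\varepsilon$. So the proof of Lemma 5 applies to the smoothed functions. The replacement changes every optimality gap by at most $\sigma/2+\varepsilon/4\le\varepsilon/2$, and Lemma 4 concludes. □
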